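# On Almost Highly Robust Efficient Solutions to Uncertain Multiobjective Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution to an uncertain multiobjective linear program is highly robust efficient if it is efficient in every scenario. We ask how far from this property a solution can be when it is efficient in almost every scenario. Suppose that the $p$ cost vectors vary independently over finite sets. We prove that a solution that is inefficient with probability $\delta$ becomes highly robust efficient once cost vectors of total probability at most $p^3 4^p f^{1-1/p}\delta^{1/p}$ are discarded. Here, $f$ counts the faces of the feasible polytope through the solution, up to $p$ dimensions above the smallest one. The number of scenarios plays no role. For fixed $p$, the bound is attained at every boundary point of every polytope up to a factor polylogarithmic in $f$, and up to a constant at nondegenerate points. We also obtain a sampling test, an extension to arbitrary distributions at the price of a factor $p$, and a version in which one deletion serves all feasible sets.

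*Keywords:* multiple objective programming, robust multiobjective optimization, objective-wise uncertainty, removal lemma, acute cones

## 1. Introduction

When a decision must serve several objectives whose data are unknown, the safest choice is one that is efficient whatever the data turn out to be. Such solutions often fail to exist, since one unlikely scenario is enough to disqualify a candidate. A decision maker may then accept a solution that is efficient with high probability, or discard some unlikely data and insist on efficiency for all the rest. We show that, for linear problems with independent objectives, these two remedies are quantitatively equivalent.

We write $[p]:=\{1,\dots,p\}$. For vectors, $v\leqq w$ means that $v_j\le w_j$ for all $j$, $v\le w$ means that $v\leqq w$ and $v\neq w$, and $v<w$ means that $v_j<w_j$ for all $j$. Cost vectors are rows.

An *uncertain multiobjective linear program* (UMOLP) with *objective-wise* uncertainty is a collection

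$$\Big\{\min_{x\in X}\ C(u)x\Big\}_{u\in U},\qquad U=U_1\times\dots\times U_p, \tag{1.1}$$

where $X\subset\mathbb R^n$ is a nonempty polytope, $p\ge2$, and $C(u)$ is the matrix with rows $u_1,\dots,u_p$. We call the elements of $U_k\subseteq\mathbb R^n$ *values* and those of $U$ *scenarios*. Except in Theorem 3.5, every $U_k$ is finite. A point $x\in X$ is *efficient* in scenario $u$ if no $y\in X$ satisfies $C(u)y\le C(u)x$. It is *highly robust efficient* (HRE) for a set of scenarios if it is efficient in each of them.

Let $\mu_k$ be a probability measure on $U_k$, and let $\mu$ be the product of these measures. A *box* is a set $V=V_1\times\dots\times V_p$ with specified sides $V_k\subseteq U_k$. Its *cost* is $\sum_k\mu_k(U_k\setminus V_k)$. Replacing $U$ by a box keeps the uncertainty objective-wise, which deleting individual scenarios does not.

**Definition 1.1.** Let $x\in X$.

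(i) The *risk* of $x$ is $\delta(x):=\mu\{u\in U: x\text{ is not efficient in }u\}$.

(ii) The *trimming number* $\tau(x)$ is the least cost of a box for which $x$ is HRE.

Emptying one side costs $1$, so $\tau(x)\le1$, and every box of cost less than $1$ is nonempty. The union bound gives $\delta(x)\le\tau(x)$. Our question is the converse: *does a small risk force a small trimming number, regardless of the number of scenarios?* The answer is negative for general subsets of a product. If $U_1=U_2$ has $M$ equally likely elements, the diagonal $\{u_1=u_2\}$ has probability $1/M$, yet every box avoiding it costs at least $1$.

HRE solutions go back to Bitran (1980) for interval data, and Ide & Schöbel (2016) place them among other notions of robustness. Hladík (2012) shows that recognizing them is co-NP-complete, and Goberna et al. (2015) and Rahimi & Soleimani-damaneh (2025) give optimality conditions. Our starting point is Dranichak & Wiecek (2019), who study problem (1.1) with finite $U$. They compare HRE sets under different sets of scenarios and prove that HRE solutions exist when the cone of improving directions is acute. These results concern efficiency in every scenario and do not measure by how much it fails.

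Caballero et al. (2001) compare solution concepts for stochastic multiobjective programs. The scenario approach bounds the risk of a decision that is robust against sampled data (Calafiore & Campi 2005), also when samples are discarded (Campi & Garatti 2011) or several criteria are present (Garatti et al. 2026). It thus passes from robustness to small risk, whereas we need the opposite implication.

The closest results that we know are in discrete geometry. Pach (1998) finds, in $d+1$ point sets in general position in $\mathbb R^d$, large subsets all of whose transversal simplices share a point. Fox et al. (2016) find a large box inside any dense semialgebraic relation. These theorems retain a small fraction of each side, which depends on the dimension. The diagonal shows that no theorem on general semialgebraic relations can retain nearly everything. To our knowledge, no bound on $\tau(x)$ that tends to zero with $\delta(x)$, uniformly in $U$, has been given.

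Our first contribution is such a bound. Let $F_x$ be the smallest face of $X$ containing $x$, and let $f(x)$ be the number of faces of $X$ that contain $x$ and have dimension at most $\dim F_x+p$. Put

$$A_p:=p^34^p,\qquad K(x):=A_p\,f(x)^{1-1/p}.$$

We prove that

$$\delta(x)\le\tau(x)\le K(x)\,\delta(x)^{1/p}. \tag{1.2}$$

Our second contribution is that (1.2) is sharp point by point. For fixed $p$, the best constant at any boundary point of any polytope is $f(x)^{1-1/p}$ up to a polylogarithmic factor. At a nondegenerate vertex with $n\ge p$, it is $(\Theta(n/p))^{p-1}$, with absolute implied constants. We also bound the number of samples needed to detect a large trimming number, and we give an approximate form of the acuteness condition.

Section 2 prepares the geometric tools. Section 3 contains the upper bounds, their sharpness, and the results on acuteness. Section 4 concludes the paper.

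## 2. Preliminary Results

The upper bounds rest on a theorem about half-spaces, proved in Section 2.1, and on a reduction given in Section 2.2. The lower bounds rest on the construction in Section 2.3.

### 2.1. On Half-Spaces and Skeletons of Polytopes

We first recall a standard fact.

**Proposition 2.1.** *Let $G$ be a polytope, and let $g:G\to G$ be a continuous map that sends every face into itself. Then $g$ is onto.*

*Proof.* We may assume that $\dim G\ge1$. The straight-line homotopy from $g$ to the identity keeps the relative boundary $\partial G$ within itself. Suppose that $g$ misses a relative interior point. Composing $g$ with the radial projection from that point extends $g|_{\partial G}$ to a map $G\to\partial G$. The identity of the sphere $\partial G$ is then null-homotopic, which is impossible. Hence, the closed set $g(G)$ contains the relative interior of $G$. □

An open convex cover of a convex set can be shrunk to polytopes (see Lemma 4.1, Jeffs & Novik 2021). The next proof needs such polytopes to have few vertices, and it obtains them by the classical construction of a map through the nerve of a cover. A *half-space* here is any set $\{w:cw\le b\}$, with $c=0$ allowed. Costs of boxes are defined for arbitrary nonnegative weights in the same way as for probabilities.

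**Theorem 2.2.** *Let $P$ be a polytope with $N$ nonempty faces of dimension at most $p-1$, and let $\Sigma$ be their union. For each $k\in[p]$, let $\nu_k$ be nonnegative weights on $U_k$, let $H_k(a)$ be a half-space for each $a\in U_k$, and put*

$$\phi_k(w):=\nu_k\{a\in U_k:w\in H_k(a)\}.$$

*Assume that $\min_k\phi_k(w)\le\beta$ for all $w\in\Sigma$. Then there is a box $V$ of cost at most $p^22^{p-1}N\beta$ such that*

$$\Sigma\cap H_1(u_1)\cap\dots\cap H_p(u_p)=\emptyset\quad\text{for all }u\in V.$$

*Proof.* Let $L_k:=\{w\in\Sigma:\phi_k(w)\le\beta\}$ and $R_k:=\operatorname{conv}L_k$. The sets $L_k$ cover $\Sigma$. They are relatively open in $\Sigma$ because the half-spaces are closed and finite in number.

Let $F\subseteq\Sigma$ be a face of $P$. Then $R_k\cap F=\operatorname{conv}(L_k\cap F)$, so by Carathéodory's Theorem each of its points is a convex combination of at most $p$ points of $L_k$. A half-space containing the combination contains one of these points. Thus,

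$$\phi_k(w)\le p\beta\quad\text{for all }w\in R_k\cap F. \tag{2.1}$$

For every such face $F$ and every nonempty $S\subseteq[p]$ with $F\cap\bigcap_{k\in S}R_k\ne\emptyset$, choose a point $w(F,S)$ in this intersection. Let $W_k$ be the set of chosen points $w(F,S)$ with $k\in S$, and define

$$V_k:=\{a\in U_k:H_k(a)\cap W_k=\emptyset\}.$$

By (2.1), the cost of $V$ is at most $N\sum_S|S|\,p\beta=p^22^{p-1}N\beta$. If $a\in V_k$, then $H_k(a)$ misses $\operatorname{conv}W_k$. It therefore remains to show that the sets $\operatorname{conv}W_k$ cover each face $G\subseteq\Sigma$.

Take a triangulation of $G$ so fine that every simplex lies in some $L_k$. For a simplex $\sigma$, let $F(\sigma)$ be the smallest face of $G$ containing it, and let $S(\sigma):=\{k:\sigma\subseteq L_k\}\neq\emptyset$. The point $w(F(\sigma),S(\sigma))$ is defined because the relevant intersection contains $\sigma$. Send the barycenter of $\sigma$ to this point, and extend affinely over the barycentric subdivision. The resulting map $g$ sends every face of $G$ into itself, so it is onto by Proposition 2.1.

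A simplex of the barycentric subdivision corresponds to a chain $\sigma_0\subset\dots\subset\sigma_r$. Any $k\in S(\sigma_r)$ belongs to all $S(\sigma_i)$, so $g$ maps this simplex into $\operatorname{conv}W_k$. Hence, $G=g(G)\subseteq\bigcup_k\operatorname{conv}W_k$. □

### 2.2. On Feasible Directions and Efficiency

Fix $x\in X$, and let $T:=\{\lambda(y-x):y\in X,\ \lambda\ge0\}$ be the cone of feasible directions. The point $x$ is inefficient in scenario $u$ if and only if $C(u)d\le0$ for some $d\in T$.

Write $T=L+T_0$, where $L$ is the lineality space of $T$ and $T_0:=T\cap L^\perp$ is pointed. The faces of $X$ containing $x$ correspond to the faces of $T_0$, with dimensions shifted by $\dim F_x=\dim L$. Thus, $f(x)$ is the number of faces of $T_0$ of dimension $0,\dots,p$. We call $x$ *nondegenerate* if its active constraints are linearly independent. If there are $a$ of them, then $T_0$ is simplicial and $f(x)=\sum_{i=0}^p\binom ai$.

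The next proposition removes the dependence on $\dim L$ and confines attention to faces of low dimension.

**Proposition 2.3.** *There are a polytope $P$ and a linear map $\psi$ with $\psi(P)\subseteq T$ such that the following hold, with $N$ and $\Sigma$ as in Theorem 2.2.*

*(i) $N\le2^{p+1}f(x)$.*

*(ii) For every $u\in U$ and every nonzero $z\in C(u)T$, there is $w\in\Sigma$ such that $C(u)\psi(w)$ is a positive multiple of $z$.*

*Proof.* Each subspace $C(u)L$ has dimension at most $p$. The tuples $(g_1,\dots,g_p)\in L^p$ whose images under $C(u)$ span it therefore form an open dense set. As $U$ is finite, one tuple serves all $u$. Put $g_0:=-g_1-\dots-g_p$, and define

$$\widehat T:=\mathbb R^{p+1}_{+}\times T_0,\qquad\psi(\lambda,t):=t+\sum_{i=0}^p\lambda_ig_i.$$

Then $\psi(\widehat T)\subseteq T$ and $C(u)\psi(\widehat T)=C(u)T$ for all $u\in U$. Let $P$ be a compact cross-section of the pointed cone $\widehat T$.

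(i) A face of $\widehat T$ of dimension at most $p$ is the product of one of the $2^{p+1}$ faces of the orthant and a face of $T_0$ of dimension at most $p$.

(ii) The polyhedron $\{w\in\widehat T:C(u)\psi(w)=z\}$ is nonempty and contains no line, so it has a vertex $w\ne0$. The map $C(u)\psi$ is injective on the span of the smallest face of $\widehat T$ containing $w$, since otherwise $w$ would not be a vertex. This face thus has dimension at most $p$, and a positive multiple of $w$ lies in $\Sigma$. □

### 2.3. On Isolated Families of Faces

Let $Q\ne\{0\}$ be a pointed polyhedral cone with $f$ faces of dimension $0,\dots,p$. Note that $f\ge2$.

**Definition 2.4.** Let $j\in[p]$. A family $\mathcal G$ of $j$-dimensional faces of $Q$ is *isolated* if each $G\in\mathcal G$ can be given a chain of faces $\{0\}=G_0\subset G_1\subset\dots\subset G_j=G$, with $\dim G_i=i$, such that for all $G,G'\in\mathcal G$ and $i\in[j]$,

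$$G_{i-1}=G'_{i-1}\ \text{ and }\ G_i\subseteq G'\quad\text{imply}\quad G_i=G'_i.$$

The largest size of an isolated family, over all $j\in[p]$, is denoted by $M(Q)$.

Large isolated families always exist. Part (i) below uses the random isolation idea of Valiant & Vazirani (1986).

**Proposition 2.5.** *(i) $M(Q)\ge f\big/\big(2p\,(8\lceil\log_2f\rceil)^{p-1}\big)$.*

*(ii) If all faces of $Q$ of dimension at most $p$ are simplicial, then $M(Q)\ge f/(2pe^p)$.*

*(iii) If $Q$ is simplicial of dimension $n\ge p$, then $M(Q)\ge\lfloor n/p\rfloor^p$.*

*Proof.* For (i) and (ii), choose $j\in[p]$ such that $Q$ has at least $(f-1)/p\ge f/(2p)$ faces of dimension $j$.

(i) Let $q:=\lceil\log_2f\rceil$. Independently for each $i\in[j-1]$, choose $b_i$ uniformly in $[q]$ and mark each $i$-dimensional face independently with probability $2^{-b_i}$. Put a $j$-dimensional face $G$ in $\mathcal G$ if, successively for $i=1,\dots,j-1$, exactly one marked $i$-dimensional face lies between $G_{i-1}$ and $G$. Call that face $G_i$. By this uniqueness, $\mathcal G$ is isolated.

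Given $G_{i-1}$, let $s\in[f]$ be the number of candidates for $G_i$. With probability $1/q$, we have $b_i=\max\{1,\lceil\log_2s\rceil\}$. In that case, $\rho:=2^{-b_i}$ satisfies $\rho\le1/2$ and $1/2\le s\rho\le1$. Exactly one candidate is then marked with probability

$$s\rho(1-\rho)^{s-1}\ge\tfrac12(1-\rho)^{1/\rho}\ge\tfrac18.$$

Hence, $G\in\mathcal G$ with probability at least $(8q)^{-(j-1)}$, and taking expectations gives the result.

(ii) Color the extreme rays of $Q$ with $j$ colors. Let $\mathcal G$ consist of the $j$-dimensional faces whose rays have distinct colors, and let $G_i$ be spanned by the rays of $G$ of colors $1,\dots,i$. This family is isolated. Under a uniformly random coloring, each $j$-dimensional face belongs to it with probability $j!/j^j\ge e^{-p}$.

(iii) Use the construction in (ii) with $j=p$ and at least $\lfloor n/p\rfloor$ rays of each color. □

An isolated family allows us to reproduce the diagonal of Section 1 by means of cost vectors.

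**Proposition 2.6.** *Let $\mathcal G$ be an isolated family of faces of $Q$. There are row vectors $u_k(G)$, for $k\in[p]$ and $G\in\mathcal G$, with the following properties.*

*(i) For each $G\in\mathcal G$, some $d\in Q$ satisfies $u_k(G)d<0$ for all $k$.*

*(ii) If $G^1,\dots,G^p\in\mathcal G$ and some nonzero $d\in Q$ satisfies $u_k(G^k)d\le0$ for all $k$, then $G^1=\dots=G^p$.*

*Proof.* For each face $F$ of $Q$, fix a row vector $\ell_F$ that is nonnegative on $Q$ and vanishes on $Q$ exactly at the points of $F$. Put $h:=\ell_{\{0\}}$. Fix $\theta\ge1$ such that $\ell_Ev\le\theta\,\ell_Fv$ for all faces $E,F$ and all generators $v\notin F$ of extreme rays.

For $G\in\mathcal G$, choose $v_i\in G_i\setminus G_{i-1}$ with $hv_i=1$. For $t\in(0,1]$, put $d_G:=\sum_{i=1}^jt^{i-1}v_i\in G$. Then $1\le hd_G\le j$ and, for $1\le i<j$,

$$t^i\,\ell_{G_i}v_{i+1}\le\ell_{G_i}d_G\le t^i\sum_{r>i}\ell_{G_i}v_r.$$

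Since $\ell_{G_i}v_{i+1}>0$, there are constants $0<\gamma<1<\Gamma$, independent of $t$ and $G$, for which all the vectors

$$a_k(G):=\begin{cases}\gamma t^kh-\ell_{G_k},&1\le k<j,\\[2pt] \sum_{i=1}^{j-1}t^{-i}\ell_{G_i}-\Gamma h,&j\le k\le p,\end{cases}$$

are negative at $d_G$. Fix $t<\gamma/(\theta\Gamma)$, and define $u_k(G):=a_k(G)+\omega\,\ell_G$ for a large $\omega>0$. Property (i) holds with $d=d_G$.

Suppose that (ii) fails for arbitrarily large $\omega$. It then fails for one nonconstant tuple $(G^1,\dots,G^p)$ along a sequence $\omega\to\infty$. Normalizing and passing to a limit gives $d\in Q$ with

$$hd=1,\qquad d\in G^k,\qquad a_k(G^k)d\le0\quad\text{for all }k.$$

Let $F$ be the smallest face containing $d$, so that $F\subseteq G^k$ for all $k$. Write $G:=G^p$. The inequality for $k=p$, together with $d\in G$, yields

$$\ell_{G_i}d\le\Gamma t^i\quad\text{for all }i\in[j]. \tag{2.2}$$

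We show by induction on $i$ that $G_i\subseteq F$ and $G^k_i=G_i$ for all $k$. This is clear for $i=0$. Assume it for $i-1$. Then

$$\ell_{G_{i-1}}d\ge\gamma t^{i-1}. \tag{2.3}$$

Indeed, (2.3) follows from $hd=1$ if $i=1$, and from the inequality for $k=i-1$ otherwise.

If $G_i\not\subseteq F$, then $F\cap G_i=G_{i-1}$. Every extreme ray of $F$ then lies either in $G_{i-1}$ or outside $G_i$, so $\ell_{G_{i-1}}d\le\theta\,\ell_{G_i}d$. By (2.2) and (2.3), this gives $\gamma\le\theta\Gamma t$, contrary to the choice of $t$. Hence, $G_i\subseteq F\subseteq G^k$, and Definition 2.4 yields $G_i^k=G_i$.

The case $i=j$ shows that the tuple is constant, which is a contradiction. □

## 3. Regarding Almost HRE Solutions

We now prove (1.2) and its extensions, then show that they are sharp, and finally turn to a statement that does not involve the feasible set.

### 3.1. Upper Bounds on the Trimming Number

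A nonempty box $B$ is *unfavorable* to $x$ if a single $y\in X$ satisfies $C(u)y\le C(u)x$ for all $u\in B$. For nonnegative weights $\nu=(\nu_1,\dots,\nu_p)$, let $\tau_\nu(x)$ be the corresponding trimming number. Let $\beta_\nu(x)$ be the maximum of $\min_k\nu_k(B_k)$ over the unfavorable boxes $B$, or $0$ if there are none. The first theorem says that a large trimming number is always witnessed by one competing solution.

**Theorem 3.1.** *For every $x\in X$ and all nonnegative weights $\nu$,*

$$\beta_\nu(x)\le\tau_\nu(x)\le A_p\,f(x)\,\beta_\nu(x).$$

*Proof.* A box for which $x$ is HRE is disjoint from every unfavorable box $B$, so it omits a whole side $B_k$. This gives the first inequality.

Take $P$, $\psi$, and $\Sigma$ from Proposition 2.3. For each scenario $u$ in which $x$ is inefficient, choose $w^u\in\Sigma$ with $C(u)\psi(w^u)\le0$. As $U$ is finite, there is $\eta>0$ such that each of these vectors has a component at most $-\eta$.

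Fix $j\in[p]$, and define

$$H_j(a):=\{w:a\psi(w)\le-\eta\},\qquad H_k(a):=\{w:a\psi(w)\le0\}\quad(k\ne j).$$

For $w\in\Sigma$, consider the box with sides $\{a\in U_k:w\in H_k(a)\}$. If it is nonempty, then it is unfavorable, with $y=x+\lambda\psi(w)$ for small $\lambda>0$. Thus, Theorem 2.2 applies with $\beta=\beta_\nu(x)$. It gives a box $V^j$ of cost at most $p^22^{p-1}\cdot2^{p+1}f(x)\beta_\nu(x)$ that contains no $u$ for which the $j$-th component of $C(u)\psi(w^u)$ is at most $-\eta$.

Hence, $x$ is HRE for $\bigcap_jV^j$, whose cost is at most $p^34^pf(x)\beta_\nu(x)$. □

Theorem 3.1 already gives $\tau(x)\le A_pf(x)\delta(x)^{1/p}$. To obtain the correct power of $f(x)$, we apply it repeatedly.

**Lemma 3.2.** *Let $0<\varepsilon\le\tau(x)$, and put $A:=A_pf(x)$, $J:=A/p$, and $b:=\varepsilon/(2A)$. There are unfavorable boxes $B^1,\dots,B^J$ and nonnegative weights $\nu_k^i$ on $B_k^i$, each of total weight $b$, such that $\sum_{i=1}^J\nu^i_k\leqq\mu_k$ for all $k$.*

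*Proof.* Note that $J$ is an integer. Suppose that $i<J$ boxes have been chosen, and let $\rho_k:=\mu_k-\nu^1_k-\dots-\nu^i_k$. The total weight subtracted is $ipb<\varepsilon/2$, so $\tau_\rho(x)>\varepsilon/2$. Theorem 3.1 yields an unfavorable box $B^{i+1}$ with $\rho_k(B_k^{i+1})>b$ for all $k$. Let $\nu_k^{i+1}$ be the restriction of $\rho_k$ to $B_k^{i+1}$, scaled to total weight $b$. □

**Theorem 3.3.** *Every $x\in X$ satisfies $\tau(x)\le K(x)\,\delta(x)^{1/p}$.*

*Proof.* We may assume that $\tau(x)>0$ and apply Lemma 3.2 with $\varepsilon=\tau(x)$. The measure $\sum_i\nu_1^i\otimes\dots\otimes\nu_p^i$ is bounded above by $\mu$ and is supported on scenarios in which $x$ is inefficient. Therefore,

$$\delta(x)\ge Jb^p=\frac{\tau(x)^p}{p\,2^pA^{p-1}}.$$

That is, $\tau(x)\le2p^{1/p}A_p^{-1/p}K(x)\delta(x)^{1/p}$. The result follows from $2p^{1/p}<3$ and $A_p^{1/p}\ge4$. □

The same lemma shows that a large trimming number can be detected on a sample whose size does not depend on $U$. Draw $m$ values from each $\mu_k$, all independently, and let $\widehat U$ be the box that they span.

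**Theorem 3.4.** *Let $0<\varepsilon\le\tau(x)$, let $r$ be a positive integer, and let $m\ge r\lceil K(x)/\varepsilon\rceil$. Then $x$ is HRE for $\widehat U$ with probability at most $4^{-r}$.*

*Proof.* By splitting the sample into $r$ independent batches, we may assume that $r=1$. Use the notation of Lemma 3.2. A draw from $\mu_k$ can be generated as follows. For each $i\in[J]$, with probability $b$ it receives label $i$ and has law $\nu_k^i/b$. Otherwise, it is unlabeled and is drawn from the remaining weight.

Let $Y$ count the labels that occur in all $p$ objectives. If $Y>0$, then $\widehat U$ meets an unfavorable box. A given label occurs in a given objective with probability $q:=1-(1-b)^m$. Since $mb\ge f(x)^{-1/p}/2$, and $1-e^{-s}\ge s/2$ on $[0,1]$, we have $q\ge f(x)^{-1/p}/4$. Thus, $\mathbb EY=Jq^p\ge p^2\ge4$.

Two given labels both occur in a given objective with probability $1-2(1-b)^m+(1-2b)^m\le q^2$. Hence, $\operatorname{Var}Y\le\mathbb EY$, and Chebyshev's inequality gives $\Pr(Y=0)\le1/\mathbb EY\le1/4$. □

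We next allow arbitrary distributions, which covers interval data. Let $\mu_1,\dots,\mu_p$ be Borel probability measures on $U_k=\mathbb R^n$. Boxes now have Borel sides, and $\tau(x)$ is an infimum. The set $I$ of scenarios in which $x$ is inefficient is semialgebraic, hence Borel. A *coupling* is a probability measure on $U$ with marginals $\mu_1,\dots,\mu_p$.

We use the duality theorem of Kellerer (1984). It implies that the supremum of $\pi(I)$ over all couplings $\pi$ equals the infimum of $\sum_k\int\varphi_k\,d\mu_k$ over all integrable Borel functions $\varphi_k:\mathbb R^n\to(-\infty,\infty]$ such that $\sum_k\varphi_k(u_k)\ge\mathbf 1_I(u)$ for every $u$.

**Theorem 3.5.** *Let $\mu_1,\dots,\mu_p$ be Borel probability measures on $\mathbb R^n$, and let $x\in X$.*

*(i) Every coupling $\pi$ satisfies $\pi(I)\le K(x)\,\delta(x)^{1/p}$.*

*(ii) $\tau(x)\le pK(x)\,\delta(x)^{1/p}$.*

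*Proof.* (i) Draw $u^1,\dots,u^m$ independently from $\pi$. Let $\hat\delta$ and $\hat\tau$ be the risk and trimming number of $x$ for the finite problem defined by the $p$ empirical marginals. A box for which $x$ is HRE omits a component of every $u^i\in I$, so $\mathbb E\hat\tau\ge\pi(I)$. A scenario assembled from $p$ different draws has law $\mu$, so $\mathbb E\hat\delta\le\delta(x)+\binom p2/m$. Theorem 3.3 and Jensen's inequality give

$$\pi(I)\le K(x)\Big(\delta(x)+\tbinom p2/m\Big)^{1/p}.$$

Now let $m\to\infty$.

(ii) Let $\eta>0$. By (i) and duality, there are functions $\varphi_k$ as above with $\sum_k\int\varphi_k\,d\mu_k\le K(x)\delta(x)^{1/p}+\eta$. Their infima are finite and have a nonnegative sum. After adding constants that sum to zero, we may thus assume that each $\varphi_k$ is nonnegative. The box with sides $\{\varphi_k<1/p\}$ avoids $I$. By Markov's inequality, its cost is at most $p\sum_k\int\varphi_k\,d\mu_k$. Now let $\eta\to0$. □

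Part (i) bounds the effect of wrongly assuming that the objectives are independent. Agrawal et al. (2012) study this kind of question for expected costs under the name *price of correlations*.

### 3.2. Sharpness of the Bounds

For $x$ on the relative boundary of $X$, the cone $T_0$ is nonzero, and we put $M(x):=M(T_0)$.

**Theorem 3.6.** *Let $x$ be on the relative boundary of $X$, and let $\varepsilon\in(0,1]$. There are finite sets $U_k$ and probability measures $\mu_k$ for which the following hold.*

*(i) $\tau(x)=\varepsilon=M(x)^{1-1/p}\,\delta(x)^{1/p}$.*

*(ii) If $m\le M(x)^{1-1/p}/(2\varepsilon)$, then $x$ is HRE for the sampled box $\widehat U$ with probability at least $3/4$.*

*Proof.* Let $\mathcal G$ be an isolated family of $M:=M(x)$ faces of $T_0$. Take the vectors $u_k(G)$ of Proposition 2.6 and a vector $h$ that is positive on $T_0\setminus\{0\}$. By projecting onto $L^\perp$, we may assume that all these vectors vanish on $L$. For fixed $k$, parts (i) and (ii) of that proposition imply that the vectors $u_k(G)$ are distinct from one another and from $h$.

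Let $U_k$ consist of the vectors $u_k(G)$, each with probability $\varepsilon/M$, and of $h$, with probability $1-\varepsilon$. If $d\in T$ and $C(u)d\le0$, then the component of $d$ in $T_0$ is nonzero, so $h$ does not occur in $u$. By Proposition 2.6, $x$ is therefore inefficient exactly in the $M$ scenarios $(u_1(G),\dots,u_p(G))$.

(i) We have $\delta(x)=M(\varepsilon/M)^p$. No two of the $M$ scenarios share a value in any objective, and each must lose one value. Hence, $\tau(x)=\varepsilon$.

(ii) Each of the $m^p$ combinations of sampled values has law $\mu$. Thus, $x$ fails to be HRE for $\widehat U$ with probability at most $m^p\delta(x)\le2^{-p}$. □

In particular, the exponent $1/p$ in (1.2) cannot be increased at any boundary point. Let $\kappa(x)$ be the least constant such that $\tau(x)\le\kappa(x)\delta(x)^{1/p}$ for all finite $U$ and all $\mu_1,\dots,\mu_p$.

**Corollary 3.7.** *Let $x$ be on the relative boundary of $X$, and write $f:=f(x)$. There is $c_p>0$, depending only on $p$, such that the following hold.*

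*(i) $c_p\,f^{1-1/p}/(\log_2f)^{p-1}\le\kappa(x)\le A_pf^{1-1/p}$.*

*(ii) If $x$ is nondegenerate or $p=2$, then $c_pf^{1-1/p}\le\kappa(x)\le A_pf^{1-1/p}$.*

*(iii) If $x$ is a nondegenerate vertex and $n\ge p$, then*

$$\lfloor n/p\rfloor^{p-1}\le\kappa(x)\le A_p\,(en/p)^{p-1}.$$

*Proof.* Theorems 3.3 and 3.6 give $M(x)^{1-1/p}\le\kappa(x)\le K(x)$, and Proposition 2.5 bounds $M(x)$ from below. For (ii), note that pointed cones of dimension at most $2$ are simplicial. For (iii), use $\sum_{i=0}^p\binom ni\le(en/p)^p$. □

By Theorem 3.6(ii), for fixed $p$ and $r$ the sample size in Theorem 3.4 is optimal up to the same factors. The following example illustrates the construction for two objectives.

**Example 3.8.** Let $X=[0,1]^{20}$, with coordinates $y_1,\dots,y_{10},z_1,\dots,z_{10}$, and let $x=0$. For $i,j\in[10]$, let $a^{ij}$ have coefficient $-2$ on $y_i$, $1$ on $z_j$, and $5$ elsewhere. Let $b^{ij}$ have coefficient $1$ on $y_i$, $-2$ on $z_j$, and $5$ elsewhere. Take $U_1=\{a^{ij}\}$ and $U_2=\{b^{ij}\}$ with uniform probabilities.

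In scenario $(a^{ij},b^{ij})$, raising $y_i$ and $z_j$ equally improves both objectives. Conversely, suppose that $d=(y,z)\geqq0$ is nonzero and satisfies $a^{ij}d\le0$ and $b^{i'j'}d\le0$. Then $0<y_i\le2z_{j'}$ and $0<z_{j'}\le2y_i$. If $i\ne i'$, then also $5y_i\le2z_{j'}\le4y_i$, which is impossible. The case $j\neq j'$ is symmetric.

Thus, $x$ is efficient in exactly $99\%$ of the $10{,}000$ scenarios, and yet $\tau(x)=1$. Moreover, the uniform distribution on these $9{,}900$ scenarios has the same marginals as $\mu$ and makes $x$ efficient with probability $1$. The risk in (1.2) must therefore be computed under independence.

**Remark 3.9.** The factor $A_p$ cannot be made subexponential, even when $f(x)=1$. Let $p=3q$ with $q\ge2$, and let $x$ be the center of a cube in $\mathbb R^{2q}$. Take the $2q$ negative unit vectors as certain objectives. For the other $q$ objectives, use Proposition 2.6, with $q$ in place of $p$, for an isolated family of $2^q$ faces of $\mathbb R^{2q}_+$. Under uniform probabilities, $\tau(x)=1$ and $\delta(x)=2^{-q(q-1)}$. Hence, $\kappa(x)\ge2^{(p-3)/9}$.

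### 3.3. Strict Polars and Acuteness

For $u\in U$, let $\Lambda(u):=\{-C(u)^T\lambda:\lambda>0\}$. A point $x$ is efficient in scenario $u$ if and only if $\Lambda(u)$ meets the normal cone

$$N_X(x):=\{z:z^T(y-x)\le0\text{ for all }y\in X\}$$

(Theorem 4.2.6, Luc 2016). When $C(u)$ has rank $n$, the set $\Lambda(u)$ is the strict polar of $\{d:C(u)d\leqq0\}$.

The existence result of Dranichak & Wiecek (2019) for acute cones uses a vector that lies in all these strict polars. We consider instead the vectors that lie in most of them. For $\alpha\in[0,1]$, let

$$Z_\alpha:=\big\{z\in\mathbb R^n:\mu\{u:z\notin\Lambda(u)\}\le\alpha\big\}.$$

A single deletion handles all of these vectors at once, at a cost independent of $n$.

**Theorem 3.10.** *There is a box $V$ of cost at most $A_{p+1}\alpha^{1/p}$ such that $Z_\alpha\subseteq\Lambda(u)$ for every $u\in V$.*

*Proof.* We may assume that $Z_\alpha\neq\emptyset$. As $z$ ranges over $Z_\alpha$, only finitely many sets $\{u:z\in\Lambda(u)\}$ occur. Let $Z\subseteq Z_\alpha$ contain one representative of each.

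Consider the UMOLP with $p+1$ objectives and scenario set $U\times Z$ over a cube in $\mathbb R^n$. Let $x$ be the center of the cube, so that $f(x)=1$ and $N_X(x)=\{0\}$. By the criterion above, $x$ is efficient in scenario $(u,z)$ if and only if $z\in\Lambda(u)$. Keep the weights $\mu_k$, and give each element of $Z$ the weight $A_{p+1}+1$.

The last side of an unfavorable box $B$ contains some $z\in Z_\alpha$, so $\prod_{k=1}^p\mu_k(B_k)\le\alpha$. Thus, $\beta_\nu(x)\le\alpha^{1/p}$ for these weights. By Theorem 3.1, $x$ is HRE for a box of cost at most $A_{p+1}\alpha^{1/p}\le A_{p+1}$. Such a box omits no element of $Z$, and its first $p$ sides form the desired $V$. □

Recall that a closed cone is *acute* if some linear function is positive at all of its nonzero points.

**Corollary 3.11.** *Assume that $Z_\alpha\ne\emptyset$ and $A_{p+1}\alpha^{1/p}<1$. Then the box $V$ of Theorem 3.10 is nonempty and has the following properties.*

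*(i) For every nonempty polytope $X$ and every $z\in Z_\alpha$, each maximizer of $z^Tx$ over $X$ is HRE for $V$.*

*(ii) If $C(u)$ has rank $n$ for all $u\in V$, then the cone of improving directions $\bigcup_{u\in V}\{d:C(u)d\leqq0\}$ is acute.*

*Proof.* The box is nonempty because its cost is less than $1$.

(i) For a maximizer $x$, we have $z\in N_X(x)\cap\Lambda(u)$ for all $u\in V$.

(ii) Fix $z\in Z_\alpha$. If $u\in V$, $d\ne0$, and $C(u)d\leqq0$, then $C(u)d\neq0$. Writing $z=-C(u)^T\lambda$ with $\lambda>0$ gives $z^Td>0$. □

**Remark 3.12.** (i) The exponent in Theorem 3.10 is sharp. Let $n=1$, $U_k=\{-1,1\}$, and $\mu_k(\{1\})=\alpha^{1/p}$. Then $1\in Z_\alpha$, and the box must omit the value $1$ from some side.

(ii) Let $S_1,\dots,S_p\subset\mathbb R^d$ be finite sets with probability measures, and choose one point from each independently. Apply Theorem 3.10 to $U_k=\{-(s,1):s\in S_k\}$. It shows that one can delete points of total probability at most $A_{p+1}\alpha^{1/p}$ with the following effect. Every point that lay in the relative interior of the random convex hull with probability at least $1-\alpha$ now lies in the convex hull of every remaining transversal. This is a counterpart of the theorem of Pach (1998) for probabilities near $1$, and it holds in every dimension.

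## 4. Conclusion

Under independent objective-wise uncertainty, a solution that is efficient with high probability is HRE for a problem with slightly smaller uncertainty sets. The passage from one notion to the other costs a $p$-th root and a factor governed by the low-dimensional faces at the solution. Both losses are unavoidable, and the same face count governs the sample size needed to test highly robust efficiency.

Three questions remain open. For $p\ge3$, our upper and lower bounds differ by a polylogarithmic factor at points whose cone $T_0$ has nonsimplicial faces of dimension at most $p$. The best constant is not determined when $p$ is much larger than $n$. Finally, our proofs are not designed for computation, and it would be useful to find a box of nearly least cost efficiently.
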